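# Fast Balancing with Leading Constant One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer showed that a sequential form of the Lepskij balancing principle satisfies an oracle inequality with some constant $C$ when solution and noise are Gaussian with power-law variances. We modify the rule and replace $C$ by $1+(\kappa+o(1))/n$, where $n$ is the optimal truncation level. The rule uses two measurements, needs no model parameters, and reads only $(1+o(1))n$ coefficients. The number $\kappa$ is explicit, and no equally fast rule improves it in the local minimax sense.

We also drop the power laws. If the signal-to-noise ratio decreases and the propagated noise grows subexponentially, the excess risk of the same rule is at most a constant times the standard deviation of the oracle's own loss, plus a term for premature stopping. This order is optimal as well.

AMS classification: 47A52, 65J22, 62C12, 62L12

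## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be an injective compact operator between infinite-dimensional separable real Hilbert spaces, with singular system $(\mathfrak s_k,u_k,v_k)$. We want to solve $Ax=y$ from two measurements $y_i=Ax+\xi_i$, $i=1,2$, whose errors are independent and identically distributed. Put
$$Y_k=\frac{\langle y_1+y_2,v_k\rangle}{2\mathfrak s_k},\qquad Z_k=\frac{\langle y_1-y_2,v_k\rangle}{2\mathfrak s_k}.$$
Spectral cut-off at level $m\ge0$ gives
$$x_m^\delta=\sum_{k\le m}Y_ku_k .$$
The task is to select $m$ while computing few coefficients.

Bauer [Bau10a] turned the balancing principle [Lep90, MP03] into a sequential method, called fast balancing. He analysed it in the average-case setting of [BR08], with power laws for solution, operator and noise. His main theorem bounds its mean square error by $C$ times the smallest mean square error on a geometric grid of levels. Later papers treat other aspects of the problem. They remove the logarithmic loss from non-sequential balancing [LW23], study residual-based stopping [BHR18, Sta20], or extend the sharp inequalities of [CGPT02, CG06] to general spectra [Gol10]. We address three questions that these results leave open.

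- Can a sequential rule that knows neither the level nor the colour of the noise have leading constant one?
- Are the power laws needed?
- How small can the remainder be, and how does it depend on the number of coefficients computed?

Let $R$ be the smallest mean square error over all levels. We construct one rule $\tilde m$ with two guarantees. Under a monotonicity assumption and a mild growth bound,
$$\mathbb E\|x^\delta_{\tilde m}-x\|^2\le(1+24\iota)R+C\sigma \qquad\text{(Theorem 3.7)}.$$
Here $\sqrt2\,\sigma$ is the standard deviation of the squared error at the best level, and $\iota$ vanishes with the noise level. In Bauer's model,
$$\mathbb E\|x^\delta_{\tilde m}-x\|^2=\Big(1+\frac{\kappa_\omega+o(1)}{n}\Big)R\qquad\text{(Theorem 4.4)},$$
where about $\omega n$ coefficients are read and $\omega\ge1$ is chosen by the user.

Section 2 defines the rule and compares the results with earlier ones. Section 3 proves the general inequality and Section 4 the expansion. Section 5 gives matching lower bounds for both.

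## 2. Balancing by Signs

**Definition 2.1 (Fast Balancing, [Bau10a]).** Let $\varrho(m)^2=\mathbb E\sum_{k\le m}Z_k^2$, let $s(j)$ be a geometric grid and let $\tau\ge1$. With one step of look-ahead, fast balancing selects the first $s(j)$ with
$$\|x^\delta_{s(j+1)}-x^\delta_{s(j)}\|<4\tau\varrho(s(j+1)).$$
If $\varrho(m)^2$ is unknown, it is replaced by $\sum_{k\le m}Z_k^2$.

**Remark 2.2.** The closest results we know are the following.

- The inequalities for fast balancing [Bau10a, Bau10b] and for quasi-optimality [BR08] have constants that are not shown to approach one. They use power laws, or geometric bounds on bias and variance along the grid.
- Unbiased risk estimation has leading constant one for known noise of polynomial growth [CGPT02]. In Bauer's model, [CG06, Theorem 4] gives a relative remainder of order $n^{-1/2}$. The method searches over all levels.
- The inequality of [Gol10] covers every spectrum, and [Gol11] allows an unknown noise level. The penalty in [Gol10] is at least of order $d_m\log^{1/2}(d_m/d_1)$, where $d_m$ is the standard deviation of $\sum_{k\le m}Z_k^2$. For noise variances proportional to $\exp(k^\alpha)$ with $\alpha\ge1/2$, this is not small compared with $\varrho(m)^2$.
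- Residual-based stopping [BHR18, Sta20] is sequential. It uses the noise level and is optimal up to constants for a restricted range of oracle indices.
- Monotone prior variances were used in [MFS15], with constant noise variance in a finite dimension $d$. The excess risk there is of order $\sqrt d$ times the noise variance. It is measured against the Bayes filter, a stronger benchmark than ours, and all $d$ coefficients are used.

The results of the second, third and fourth items hold for fixed $x$. Ours, like Bauer's, are averages over $x$.

Instead of comparing norms over blocks, we compare each $Y_k$ with $Z_k$ and record only which side wins.

**Definition 2.3 (Sign Walk).** Let $e_k=1$ if $Y_k^2>2Z_k^2$ and $e_k=-1$ otherwise. Put
$$S(t)=\sum_{k\le t}e_k,\qquad W(t)=\max_{0\le j\le t}S(j)-S(t).$$

**Definition 2.4 (Stopping Index).** Let
$$T=\min\{t\ge1:\ W(t)\ge4+t^{2/3}\},$$
and let $\hat m$ be the largest maximizer of $S$ on $\{0,\dots,T\}$.

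The statistic $W$ is Page's cumulative sum [Pag54]. Locating a level crossing by maximizing partial sums is familiar from isotonic regression [GJ14].

Write $J(m,m')=\{k:\min(m,m')<k\le\max(m,m')\}$. The following check allows us to refine $\hat m$ under a parametric model at little cost when that model is wrong.

**Definition 2.5 (Checked Correction).** Let $m^\circ$ be any data-dependent proposal. Put $J=J(\hat m,m^\circ)$ and $G=(\sum_{k\le\hat m}Z_k^4)^{1/2}$. Set $\tilde m=m^\circ$ if
$$\sum_{k\in J}(Y_k^4+Z_k^4)\le G^2\quad\text{and}\quad\Big|\sum_{k\in J}(Y_k^2-2Z_k^2)\Big|\le G, \tag{1}$$
and set $\tilde m=\hat m$ otherwise.

The proposal $m^\circ=\hat m$ is allowed. If there is only one measurement but the noise variances are known, the $Z_k$ can be simulated. Both situations of [Bau10a] are therefore covered.

## 3. Analysis without Power Laws

We assume that the variables
$$\langle x,u_k\rangle\sim\mathcal N(0,a_k),\qquad \mathfrak s_k^{-1}\langle\xi_i,v_k\rangle\sim\mathcal N(0,2b_k)$$
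are all independent, with $a_k\ge0$, $\sum a_k<\infty$ and $b_k>0$. Then all $Y_k\sim\mathcal N(0,a_k+b_k)$ and $Z_k\sim\mathcal N(0,b_k)$ are independent. Expectations are taken over solution and noise. We impose two conditions.

**(A1)** The ratio $r_k=a_k/b_k$ is non-increasing, $r_1\ge1$, and $r_k\to0$.

**(A2)** There is $L\ge1$ with $b_{k+j}\le L\,(1.001)^j\,b_k$ for all $k\ge1$ and $j\ge0$.

Condition (A2) holds whenever $\limsup b_{k+1}/b_k\le1$. Neither $(a_k)$ nor $(b_k)$ has to be monotone. Define
$$m_*=\#\{k:r_k\ge1\},\qquad R=\sum_k\min(a_k,b_k),\qquad\sigma^2=\sum_k\min(a_k,b_k)^2,$$
$$\iota=\sum_{1\le t<m_*}\frac{\exp(-t^{1/3}/2)}{r_t},\qquad\theta_k=\frac{r_k-1}{r_k+1}.$$
Then $R=\min_m\mathbb E\|x_m^\delta-x\|^2$. The minimum is attained at $m_*$, where the squared error has variance $2\sigma^2$. In this section $C$ denotes absolute constants.

**Lemma 3.1 (Excess Risk).** For every data-dependent level $m$,
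$$\mathbb E\|x_m^\delta-x\|^2=R+\mathbb E\Delta(m),\qquad\text{where}\quad\Delta(m)=\sum_{k\in J(m,m_*)}|\theta_k|Y_k^2 .$$

*Proof.* Including coordinate $k$ changes the squared error by $Y_k^2-2Y_k\langle x,u_k\rangle$. Given the data, $\langle x,u_k\rangle$ has mean $r_kY_k/(1+r_k)$, so the change has conditional mean $-\theta_kY_k^2$. Moreover $\theta_k\ge0$ exactly when $k\le m_*$. The expected error in coordinate $k$ is therefore
$$\min(a_k,b_k)+\mathbb E\big[|\theta_k|Y_k^2;\ k\in J(m,m_*)\big].$$
Now sum over $k$. $\Box$

**Lemma 3.2 (Drift).** The means $\mu_k=\mathbb Ee_k$ are non-increasing, and
$$\mu_k=\frac2\pi\arcsin\frac{r_k-1}{r_k+3},\qquad|\theta_k|\le5|\mu_k|,\qquad\mathbb P(e_k=-1)\le(1+r_k)^{-1/2}.$$

*Proof.* The quotient $Y_k/Z_k$ is $\sqrt{1+r_k}$ times a standard Cauchy variable. Hence $\mathbb P(e_k=-1)=\frac2\pi\arctan\sqrt{2/(1+r_k)}$, which gives the formula and the last bound. Finally,
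$$|\mu_k|\ge\frac2\pi\,\frac{|r_k-1|}{r_k+3}\ge\frac{2}{3\pi}|\theta_k|.\qquad\Box$$

**Lemma 3.3 (Running Time).** For $0<c\le1/2$ let $m_c=\#\{k:r_k>1-c\}$. If $\ell\ge C(m_c^{2/3}/c+c^{-3})$ is an integer, then
$$\mathbb P(T>m_c+\ell)\le\exp(-c^2\ell/320).$$
In particular, $T$ is finite almost surely and $\mathbb ET\le m_c+C(m_c^{2/3}/c+c^{-3})$.

*Proof.* By Lemma 3.2, $S(m_c)-S(m_c+\ell)$ has mean at least $c\ell/(2\pi)$. On $\{T>m_c+\ell\}$ it is smaller than $4+(m_c+\ell)^{2/3}$, and this is at most $c\ell/(4\pi)$ for the stated $\ell$. Apply Hoeffding's inequality. $\Box$

Put $\psi_k=\operatorname{artanh}|\mu_k|$ and
$$\Pi_k=\prod_{k<j\le m_*}\sqrt{1-\mu_j^2}\quad(k\le m_*),\qquad\Pi_k=\prod_{m_*<j<k}\sqrt{1-\mu_j^2}\quad(k>m_*).$$
The next two lemmas bound the chance of treating coordinate $k$ wrongly by a multiple of $\Pi_k$. No logarithm will be lost, because the following sums telescope:
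$$\sum_{k\le m_*}\mu_k^2\Pi_k^2\le1,\qquad\sum_{k>m_*}\mu_k^2\Pi_k^2\le1. \tag{2}$$

**Lemma 3.4 (Overshoot).** Let $k>m_*$ and let $f\ge0$ be a function of $(Y_k,Z_k)$. Then
$$\mathbb E[f;\ \hat m\ge k]\le2\,\Pi_k\,\mathbb Ef .$$

*Proof.* For $j>m_*$ we have $\mathbb E\exp(\psi_je_j)=\sqrt{1-\mu_j^2}$. Thus
$$\Lambda_m=\exp\Big(\sum_{m_*<j\le m}\psi_je_j\Big)$$
is a positive supermartingale. Suppose $\hat m\ge k$. The weights $\psi_j$ are non-decreasing for $j>m_*$, and $S(\hat m)-S(j-1)\ge0$ for $j\le\hat m$. Summation by parts gives $\Lambda_{\hat m}\ge1$.

By the maximal inequality, the conditional probability of $\sup_{m\ge k}\Lambda_m\ge1$ given the first $k$ coordinates is at most $\Lambda_k$. Since $|\mu_k|\le1/3$, we have $\exp(\psi_k)\le2$. Therefore
$$\mathbb E[f;\ \hat m\ge k]\le\mathbb E[f\Lambda_k]\le2\Pi_k\mathbb Ef.\qquad\Box$$

Below $m_*$ the variance of $Y_k$ may be arbitrarily large compared with $b_k$. Nevertheless only $b_k$ enters the bound.

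**Lemma 3.5 (Undershoot).** For $k\le m_*$ let $E_k=\{\hat m<k,\ T\ge m_*\}$. Then
$$\mathbb P(E_k)\le\Pi_k,\qquad\mathbb E[Y_k^2;\ E_k]\le6b_k\Pi_k .$$

*Proof.* Put $z_k=\exp(-2\psi_k)=\mathbb P(e_k=-1)/\mathbb P(e_k=1)$. By Lemma 3.2, $z_k^2\le\min\{1,4/(1+r_k)\}$. Since $Y_k^2\le2Z_k^2$ when $e_k=-1$,
$$\mathbb E\big[Y_k^2z_k^{1+e_k}\big]\le2b_k+z_k^2(1+r_k)b_k\le6b_k. \tag{3}$$
For $j\le k$ we have $\mathbb Ez_k^{e_j}\le\mathbb Ez_k^{e_k}=1$. The maximal inequality for the backward walk with steps $-e_{k-1},\dots,-e_1$ gives
$$\mathbb P(W(k-1)\ge w)\le z_k^w\qquad(w\ge0). \tag{4}$$

Let $D=\max_{k\le j\le m_*}S(j)-S(k)$. Because $\hat m$ is the largest maximizer, $E_k$ implies $W(k-1)\ge1+e_k+D$. By (4), this has conditional probability at most $z_k^{1+e_k}z_k^D$ given the coordinates from $k$ on.

The weights $\psi_j$ are non-increasing for $j\le m_*$. Summation by parts gives $\sum_{k<j\le m_*}\psi_je_j\le\psi_kD$. Hence
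$$\mathbb Ez_k^D\le\mathbb E\exp\Big(-\sum_{k<j\le m_*}\psi_je_j\Big)=\Pi_k .$$
Since $D$ is independent of $(Y_k,Z_k)$, the first claim follows from $z_k^{1+e_k}\le1$ and the second from (3). $\Box$

**Lemma 3.6 (Premature Stop).** We have
$$\mathbb P(T<m_*)\le16\sum_{t<m_*}\frac{\exp(-t^{1/3}/2)}{r_t^2},\qquad\mathbb E[\Delta(\hat m);\ T<m_*]\le24\,\iota R .$$

*Proof.* Fix $t<m_*$ and put $u=t^{-1/3}$, $s=\max(u,2\psi_t)$ and $q_t=\exp(-t^{1/3}/2)$. For $j\le t$, the mean $\mathbb E\exp(-se_j)$ is at most $1$ if $s=2\psi_t$, and at most $\cosh u$ if $s=u$. In both cases it is at most $\exp(u^2/2)$. The maximal inequality gives $\mathbb P(W(t)\ge w)\le\exp(tu^2/2-sw)$, and so
$$\mathbb P(T=t)\le q_tz_t^4\le16q_t/r_t^2 .$$
This proves the first claim.

Let $t<k\le m_*$. Then $Y_k$ is independent of $\{T=t\}$ and $\theta_k\mathbb EY_k^2=a_k-b_k\le r_tb_k$. Hence
$$\mathbb E[\theta_kY_k^2;\ T=t]\le16b_kq_t/r_t .$$

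Now let $k\le t$. Restart the backward walk in (4) when it first reaches the integer $i\ge0$. This gives
$$\mathbb P(W(k-1)\ge i+w)\le z_k^i\exp\big((k-1)u^2/2-sw\big)\qquad(w\ge0).$$
On $\{\hat m<k,\ T=t\}$ we have both $S(\hat m)\ge S(k)+1$ and $S(\hat m)\ge S(t)+4+t^{2/3}$. Therefore
$$W(k-1)\ge1+e_k+\big(3+t^{2/3}+S(t)-S(k)\big)_+ .$$
Condition on the coordinates $k,\dots,t$. Then use (3) and $\mathbb E\exp(-s(S(t)-S(k)))\le\exp((t-k)u^2/2)$ to obtain
$$\mathbb E[Y_k^2;\ \hat m<k,\ T=t]\le6b_k\exp\big(tu^2/2-s(3+t^{2/3})\big)\le6b_kq_tz_t^3\le24b_kq_t/r_t .$$
Sum over $k\le m_*$ and $t<m_*$, using $\theta_k\le1$ and $\sum_{k\le m_*}b_k\le R$. $\Box$

**Theorem 3.7.** Assume (A1) and (A2). There is an absolute constant $C$ such that, for every proposal $m^\circ$,
$$\mathbb E\|x^\delta_{\tilde m}-x\|^2\le(1+24\iota)\min_m\mathbb E\|x_m^\delta-x\|^2+CL\sigma . \tag{5}$$

*Proof.* We first treat $\hat m$. Let $m'=\#\{k:r_k\ge1/2\}$. For $k\le m'$ we have $b_k\le2\min(a_k,b_k)$. For $j>m'$ we have $|\mu_j|\ge0.09$. Consequently
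$$\Pi_{m'+j}\le\exp(-(j-1)/250),\qquad b_{m'+j}\le2L\sigma(1.001)^j\qquad(j\ge1).$$
Since $1.001^2<\exp(1/250)$, it follows that
$$\sum_{k>m'}b_k\Pi_k\le CL\sigma,\qquad\sum_{k>m'}b_k^2\Pi_k\le CL^2\sigma^2. \tag{6}$$
Lemmas 3.4–3.6, together with $\mathbb EY_k^2\le2b_k$ for $k>m_*$, give
$$\mathbb E\Delta(\hat m)\le24\iota R+6\sum_k|\theta_k|b_k\Pi_k .$$
The part $k\le m'$ of the sum is at most $C\sigma$, by $|\theta_k|\le5|\mu_k|$, the Cauchy–Schwarz inequality and (2). The rest is covered by (6). Thus $\mathbb E\Delta(\hat m)\le24\iota R+CL\sigma$.

We now bound the cost of the correction. The variables $D_k=Y_k^2/(1+r_k)-Z_k^2$ are independent and symmetric. Put $M(m)=\sum_{k\le m}D_k$ and $[M](m)=\sum_{k\le m}D_k^2$. Since $\theta_kY_k^2=Y_k^2-2Z_k^2-2D_k$, the second condition in (1) gives
$$\Delta(\tilde m)-\Delta(\hat m)\le G+2\big(M(\tilde m)-M(\hat m)\big). \tag{7}$$
Let
$$Q=\sum_{k\le\hat m}\Big(\frac{Y_k^4}{(1+r_k)^2}+Z_k^4\Big).$$
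Then $G^2\le Q$. By the first condition in (1), both $[M](\hat m)$ and $[M](\tilde m)$ are at most $2Q$. Lemma 3.4 and (6) yield
$$\mathbb EQ\le6\sum_{k\le m'}b_k^2+12\sum_{k>m'}b_k^2\Pi_k\le CL^2\sigma^2 .$$

By symmetry and $\cosh y\le\exp(y^2/2)$, the processes $\exp(\pm sM-s^2[M]/2)$ are supermartingales for every $s>0$; compare [dlP99]. Hence each of the two variables $\sup_m(\pm sM(m)-s^2[M](m)/2)$ exceeds $y$ with probability at most $\exp(-y)$, and so has mean at most one. It follows that
$$\mathbb E|M(\tilde m)-M(\hat m)|\le2/s+2s\,\mathbb EQ .$$
With $s=1/(L\sigma)$, the right side of (7) has mean at most $CL\sigma$. Lemma 3.1 completes the proof. $\Box$

**Remark 3.8.** Two consequences are worth recording.

- Let $a_k>0$ be non-increasing, and let $b_k=\delta^2\bar b_k$ with $\bar b_k$ non-decreasing and $\bar b_{k+1}/\bar b_k\to1$. As $\delta\to0$, dominated convergence gives $\iota\to0$. Also $\sigma^2\le b_{m_*+1}R$, so
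$$\sigma/R\le\Big(b_{m_*+1}\Big/\sum_{k\le m_*}b_k\Big)^{1/2}\to0.$$
The oracle constant therefore tends to one. This includes the severely ill-posed cases $\bar b_k=\exp(k^\alpha)$ for all $0<\alpha<1$.
- The oracle may also see the realization of $x$, because $\mathbb E\inf_m\|x_m^\delta-x\|^2\ge R-8\sigma$. Indeed, the gain from replacing $m_*$ by $m$ is at most $\sum_{k\in J(m,m_*)}\min(a_k,b_k)(\zeta_k^2-\bar\zeta_k^2)$, with independent standard normal $\zeta_k,\bar\zeta_k$. Doob's inequality bounds the expected supremum by $4\sigma$ on each side of $m_*$.

## 4. Obtaining the Exact Remainder

We return to the model of [Bau10a]. With prior standard deviations $\eta k^{-\gamma}$, singular values $k^{-\lambda}$, and standard deviations $\delta k^\varepsilon$ for the averaged noise, it reads
$$a_k=\eta^2k^{-2\gamma},\qquad b_k=\delta^2k^p,\qquad\gamma>\tfrac12,\quad p=2\lambda+2\varepsilon>0. \tag{8}$$
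Put $\beta=p+2\gamma>1$ and $n=(\eta/\delta)^{2/\beta}$. Then $r_k=(n/k)^\beta$ and $m_*=\lfloor n\rfloor$. For $n\ge1$, conditions (A1) and (A2) hold with $L$ depending only on $p$.

Our proposal is a single Fisher scoring step in the sense of Le Cam; see [vdV98, Section 5.7].

**Definition 4.1 (Proposal).** Fix $\omega\ge1$ and put $K=\lceil\omega\hat m\rceil$. Let
$$V(t)=\sum_{k\le t}Z_k^2,\qquad F(t)=\frac{\sum_{t/2<k\le t}Y_k^2}{\sum_{t/2<k\le t}Z_k^2}-1,$$
$$\hat p=\log_2\frac{V(\hat m)}{V(\hat m/2)}-1,\qquad\hat\beta=\log_2\frac{F(\hat m/2)}{F(\hat m)},$$
$$\hat b_k=\frac{(\hat p+1)V(\hat m)}{\hat m}\Big(\frac k{\hat m}\Big)^{\hat p},\qquad\hat r_k=\Big(\frac{\hat m}k\Big)^{\hat\beta}.$$
Let $f_1,f_2$ be the affine functions of $\log k$ that minimize
$$\sum_{k\le K}\bigg[\Big(\frac{Z_k^2}{\hat b_k}-1-f_1(k)\Big)^2+\Big(\frac{Y_k^2}{\hat b_k(1+\hat r_k)}-1-f_1(k)-\frac{\hat r_k}{1+\hat r_k}f_2(k)\Big)^2\bigg].$$
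Let $\nu$ be the positive real zero of $k\mapsto\log\hat r_k+f_2(k)$, and set $m^\circ=\min(\lfloor\nu\rfloor,T)$. If some step is undefined or has no unique solution, set $m^\circ=\hat m$.

The resulting rule reads $N=\max(T,K)$ pairs of coefficients and takes $O(N)$ operations.

**Definition 4.2 (Second-Order Constant).** With $\varphi(u)=(1,\log u)^\top$ and $w(u)=1/(1+u^\beta)$, let
$$B_j=\int_0^\omega w^j\varphi\varphi^\top du,\qquad H_\omega=\begin{pmatrix}2B_0&B_1\\B_1&B_2\end{pmatrix},\qquad\kappa_\omega=\frac{(p+1)(2\gamma-1)}{\beta^2}\,(H_\omega^{-1})_{33}.$$

The $4\times4$ matrix $H_\omega$ is positive definite. Indeed, its quadratic form at $(c,d)\in\mathbb R^2\times\mathbb R^2$ is $\int_0^\omega[(c^\top\varphi)^2+(c^\top\varphi+w\,d^\top\varphi)^2]\,du$.

The rule is invariant under a common scaling of the data, so we normalize $\delta^2n^p=1$. Then $a_k=(k/n)^{-2\gamma}$ and $b_k=(k/n)^p$, and
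$$R=\frac{\beta n}{(p+1)(2\gamma-1)}+O(1),\qquad\iota=O(n^{-\beta}). \tag{9}$$
All estimates below are uniform for $(\gamma,p)$ in compact subsets of $(\frac12,\infty)\times(0,\infty)$. We call an event *negligible* if its probability is $O(n^{-q})$ for every $q$. We shall use the following fact repeatedly.

**(C)** Let $X_k$ be independent and centred, with each moment bounded uniformly in $k$ by a power of $\log n$. Let $c>0$. Outside a negligible event, $|\sum_{k\in I}X_k|\le n^c|I|^{1/2}$ for all intervals $I\subset[1,3\omega n]$ simultaneously.

This follows from the Marcinkiewicz–Zygmund inequality, Markov's inequality with a high moment, and a union bound over $O(n^2)$ intervals. In particular, (C) applies to random intervals.

**Lemma 4.3 (Local Excess Risk).** Outside a negligible event,
$$\Big|\Delta(m)-\frac{\beta(m-n)^2}{2n}\Big|\le n^{-0.1}\qquad\text{for all }m\text{ with }|m-n|\le n^{0.55}.$$

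*Proof.* In this range,
$$\mathbb E|\theta_k|Y_k^2=|a_k-b_k|=\beta|k-n|/n+O\big((k-n)^2/n^2\big).$$
Summation gives the quadratic term, with error $O(n^{-0.35})$. Since $|\theta_k|=O(n^{-0.45})$, (C) bounds the centred sums by $O(n^{c-0.175})$ for any $c>0$. $\Box$

**Theorem 4.4.** In the model (8), let $\tilde m$ use the proposal of Definition 4.1. As $n\to\infty$, locally uniformly in $(\gamma,p)$,
$$\mathbb E\|x^\delta_{\tilde m}-x\|^2=\Big(1+\frac{\kappa_\omega+o(1)}n\Big)\min_m\mathbb E\|x_m^\delta-x\|^2 .$$
Moreover, there is $C=C(\gamma,p,\omega)$ such that, for all $\delta,\eta$ with $n\ge1$,
$$\mathbb E\|x^\delta_{\tilde m}-x\|^2\le\Big(1+\frac Cn\Big)\min_m\mathbb E\|x_m^\delta-x\|^2,\qquad\mathbb EN\le\omega n+Cn^{5/6}.$$
Finally, $\mathbb P(N>\omega'n)\to0$ for every $\omega'>\omega$.

*Proof.* We have $N\le\omega T+1$. The claims about $N$ follow from Lemma 3.3 with $c=n^{-1/6}/2$, for which $m_c\le n+n^{5/6}$. For bounded $n$, the risk bound follows from Theorem 3.7 and $\sigma\le R$. Write $H=H_\omega$. By Lemma 3.1 and (9), it remains to show
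$$\mathbb E\Delta(\tilde m)\to(H^{-1})_{33}/\beta. \tag{10}$$
We write $X\prec c_n$, or $X=O_\prec(c_n)$, if $\{T\ge m_*,\ |X|>n^cc_n\}$ is negligible for every $c>0$.

*Step 1: the sign rule.* For $n/2\le j\le2n$, the drift $|\mu_j|$ is of order $|j-n|/n$. At distance $n^{2/3+c}$ from $n$, with $0<c<1/3$, the quantity $-\log\Pi_k$ is therefore at least of order $n^{3c}$. Lemmas 3.4 and 3.5 give
$$\hat m-n\prec n^{2/3},\qquad K-\omega n\prec n^{2/3}. \tag{11}$$
Uniformly for $m_*\le t\le n+n^{3/4}$, (C) gives
$$W(t)\le\sum_{m_*<j\le t}|\mu_j|+O_\prec(n^{1/2})\prec n^{1/2}.$$
The stopping threshold is of order $n^{2/3}$ there. Hence
$$\{m_*\le T\le n+n^{3/4}\}\quad\text{is negligible}. \tag{12}$$

*Step 2: the starting value.* Parametrize the power laws by $\vartheta\in\mathbb R^4$ through
$$\log b_k(\vartheta)=\vartheta_1+\vartheta_2\log(k/n),\qquad\log r_k(\vartheta)=\vartheta_3+\vartheta_4\log(k/n).$$
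The true value is $\vartheta^0=(0,p,0,-\beta)$. Let $\hat\vartheta$ correspond to $(\hat b_k,\hat r_k)$. By (C) and comparison of sums with integrals, uniformly for $n/4\le t\le2n$,
$$V(t)=\frac{n(t/n)^{p+1}}{p+1}+O_\prec(n^{1/2}),\qquad F(t)=c_0(n/t)^\beta+O_\prec(n^{-1/2}),$$
where $c_0=\int_{1/2}^1u^{-2\gamma}du\big/\int_{1/2}^1u^pdu$. Thus $\hat p-p\prec n^{-1/2}$ and $\hat\beta-\beta\prec n^{-1/2}$. With (11) we obtain
$$\hat\vartheta-\vartheta^0\prec n^{-1/3}. \tag{13}$$

*Step 3: the scoring step.* Put $\varphi_k=\varphi(k/n)$ and define vectors in $\mathbb R^4$ by
$$g_k(\vartheta)=\Big(\varphi_k,\ \frac{r_k(\vartheta)}{1+r_k(\vartheta)}\varphi_k\Big),\qquad\bar g_k=(\varphi_k,0).$$
These are the gradients of the logarithms of the variances of $Y_k$ and $Z_k$. Let
$$U_K(\vartheta)=\sum_{k\le K}\bigg[\Big(\frac{Y_k^2}{b_k(\vartheta)(1+r_k(\vartheta))}-1\Big)g_k(\vartheta)+\Big(\frac{Z_k^2}{b_k(\vartheta)}-1\Big)\bar g_k\bigg],$$
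$$I_K(\vartheta)=\sum_{k\le K}\big[g_k(\vartheta)g_k(\vartheta)^\top+\bar g_k\bar g_k^\top\big].$$
The normal equations of Definition 4.1 say that
$$\nu=n\exp(-\vartheta_3^\circ/\vartheta_4^\circ),\qquad\vartheta^\circ=\hat\vartheta+I_K(\hat\vartheta)^{-1}U_K(\hat\vartheta).$$

For $|\vartheta-\vartheta^0|\le1/\log n$ and $k\le3\omega n$, the summands of $U_K$ and $I_K$ and their first two derivatives are bounded by
$$C(\log n)^4\Big(1+\frac{Y_k^2}{a_k+b_k}+\frac{Z_k^2}{b_k}\Big).$$
The maximum of this bound over $k$ is $\prec1$. The Jacobian of $U_K$ at $\vartheta^0$ equals $-I_K(\vartheta^0)$ plus a partial sum of independent centred terms. Also $I_{\lfloor\omega n\rfloor}(\vartheta^0)=nH+O(\log^2n)$, by comparison with the integral.

Put $U=U_{\lfloor\omega n\rfloor}(\vartheta^0)$. From (C) and (11) we get $U\prec n^{1/2}$ and $U_K(\vartheta^0)-U\prec n^{1/3}$. Taylor's formula and (13) now give
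$$I_K(\hat\vartheta)=nH+O_\prec(n^{2/3}),\qquad U_K(\hat\vartheta)=U-nH(\hat\vartheta-\vartheta^0)+O_\prec(n^{1/3}).$$
In particular, $U_K(\hat\vartheta)\prec n^{2/3}$ and $I_K(\hat\vartheta)^{-1}=(nH)^{-1}+O_\prec(n^{-4/3})$. It follows that $\vartheta^\circ-\vartheta^0=(nH)^{-1}U+O_\prec(n^{-2/3})$, and hence
$$\nu=n+\sqrt n\,X+O_\prec(n^{1/3}),\qquad X=\frac{(H^{-1}U)_3}{\beta\sqrt n}\prec1. \tag{14}$$
The vector $U$ is a sum of independent centred terms and has covariance $2I_{\lfloor\omega n\rfloor}(\vartheta^0)$. Moreover $\sum_{k\le\omega n}|\varphi_k|^4=O(n)$. Therefore
$$\mathbb EX^2\to2(H^{-1})_{33}/\beta^2,\qquad\mathbb EX^4=O(1). \tag{15}$$

*Step 4: the proposal is accepted.* By (12) and (14), $m^\circ=\lfloor\nu\rfloor$ on $\{T\ge m_*\}$, outside a negligible event. By (11) and (14), the set $J$ lies within $O_\prec(n^{2/3})$ of $n$. There $\mathbb E(Y_k^2-2Z_k^2)=O(|k-n|/n)$, so (C) gives
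$$\sum_{k\in J}(Y_k^4+Z_k^4)\prec n^{2/3},\qquad\sum_{k\in J}(Y_k^2-2Z_k^2)\prec n^{1/3},\qquad G^2=\frac{3n}{2p+1}+O_\prec(n^{2/3}).$$
Thus (1) holds on $\{T\ge m_*\}$ outside a negligible event. By Lemma 4.3 and (14), there is a negligible event $\mathcal B$ such that
$$\Delta(\tilde m)=\beta X^2/2+O(n^{-0.1})\qquad\text{on }\{T\ge m_*\}\setminus\mathcal B. \tag{16}$$

*Step 5: the exceptional events.* We always have $\Delta(\tilde m)\le\sum_{k\le\max(T,n)}Y_k^2$. By the exponential tail in Lemma 3.3, the second moment of this sum is bounded by a power of $n$. Hence $\mathbb E[\Delta(\tilde m);\mathcal B]\to0$.

By Lemma 3.6, $\mathbb P(T<m_*)=O(n^{-2\beta})$. On this event $\hat m$ and $\tilde m$ are at most $n$. The first condition in (1) then gives
$$\Delta(\tilde m)\le\Delta(\hat m)+\Big(n\sum_{k\le n}Z_k^4\Big)^{1/2}.$$
The last term has second moment at most $3n^2$. Lemma 3.6, (9) and the Cauchy–Schwarz inequality yield
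$$\mathbb E[\Delta(\tilde m);\ T<m_*]=O(n^{1-\beta})\to0 .$$
By (15), $X^2$ also contributes $o(1)$ on both exceptional events. Now (15) and (16) prove (10). $\Box$

The minimum in Theorem 4.4 runs over all levels, so it is at most the grid minimum used in [Bau10a]. No threshold or grid has to be matched to the unknown exponents. With $\omega=1$, the rule reads asymptotically no more coefficients than the optimal solution contains.

## 5. Lower Bounds

A *rule* is now any measurable, possibly randomized, choice of a level $m$ from the data. It *reads $N$ coefficients* if $N$ is a stopping time for the pairs $(Y_k,Z_k)$ and $m$ is determined at time $N$. The first result shows that the order $\sigma$ in (5) is optimal for each regular noise spectrum, even when that spectrum is known.

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $(b_k)$ be non-decreasing, let $b_{k+1}/b_k$ be non-increasing, and let $n\ge2$ be an integer. For every rule $m$ there is a prior satisfying (A1), with $\lfloor n/2\rfloor\le m_*\le n$ and $\iota R\le C\sigma/\sqrt n$, such that
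$$\mathbb E\|x_m^\delta-x\|^2\ge R+c\sigma .$$

*Proof.* Let $I=\{k:\ n/2<k\le n,\ b_k>b_n/2\}=\{n-d+1,\dots,n\}$. Either $d\ge n/2$, or $b_{n-d}\le b_n/2$. In the second case $b_{k-d}\le b_k/2$ for all $d<k\le n$. In both cases $\sum_{k\le n}b_k^2\le2db_n^2$.

Put $s=1/(2\sqrt d)$. Define two models $\mathbb P_\pm$ by
$$r_k=n\quad(k\le n-d),\qquad r_k=1\pm s\quad(k\in I),\qquad r_k=0\quad(k>n).$$
Both satisfy $\sigma^2\le2db_n^2$, $\iota\le C/n$ and $R\le\sqrt n\,\sigma$. The Kullback–Leibler divergence between the two laws of the data is at most $ds^2=1/4$. By Pinsker's inequality,
$$\mathbb P_+(m<k)+\mathbb P_-(m\ge k)\ge1/2\qquad(k\in I).$$
For $k\in I$, under either law, $|\theta_k|Y_k^2=sb_k\zeta_k^2$ with $\zeta_k$ standard normal. If an event $E$ has probability at least $1/4$, then $\mathbb E[\zeta_k^2;E]\ge c_1$ for an absolute $c_1>0$. Summing over $I$, the two excess risks add up to at least $c_1sdb_n/2=c_1\sqrt d\,b_n/4$. $\Box$

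**Remark 5.2.** The other two features of Theorem 3.7 cannot simply be removed.

- Some term for premature stopping is needed. Take $b_k=1$, with $r_k=2$ for $k\le n$ and $r_k=0$ afterwards. Suppose a rule can stop by time $t$ and return a level at most $t$. For $n\ge t$ it does so with a positive probability that does not depend on $n$. Its excess risk is then at least of order $n$, whereas $\sigma=\sqrt n$.
- The number $1.001$ in (A2) is not optimized, but with $60$ in its place no rule satisfies (5). To see this, let $d$ be large and even, and put $b_k=60^{\min((k-d)_+,\,d)}$. Let $r_k=d$ for $k\le d$. Under $\mathbb P_0$ let $r_k=0$ afterwards. Under $\mathbb P_1$ let $r_k=3$ for $d<k\le3d$ and $r_k=0$ afterwards. Inequality (5) would give excess risks $O(\sqrt d)$ and $O(60^d\sqrt d)$ respectively. The second bound forces $\mathbb P_1(m\ge5d/2)\to1$. With $\mathbb P_1$-probability tending to one, we also have $\sum_{2d<k\le5d/2}Y_k^2\ge60^d$, and the likelihood ratio $\mathrm d\mathbb P_0/\mathrm d\mathbb P_1$ is at least $\exp(-4d)$. The excess risk under $\mathbb P_0$ is then at least $60^d\exp(-4d)/2$. This grows exponentially, a contradiction.

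We turn to the constant $\kappa_\omega$. The lower right block of $H_\omega^{-1}$ is $(B_2-B_1B_0^{-1}B_1/2)^{-1}$. As $\omega\to\infty$, the matrices $B_1$ and $B_2$ converge, while $B_0^{-1}=O(\log^2\omega/\omega)$. Hence $\kappa_\omega$ tends to
$$\kappa_\infty=\frac{(p+1)(2\gamma-1)}{\beta^2}\bigg[\Big(\int_0^\infty w^2\varphi\varphi^\top du\Big)^{-1}\bigg]_{11}>0 .$$

Fix $(\gamma,p)$. For $h\in\mathbb R^4$, let $\mathbb P_{n,h}$ be the model with parameter $\vartheta^0+h/\sqrt n$, and let $R_{n,h}$ be its oracle risk. For large $n$ this model is of the form (8).

**Theorem 5.3.** Let $1\le\omega\le\infty$, and consider rules $m$ that may depend on $n$, $\gamma$ and $p$. If $\omega<\infty$, assume that they read $N$ coefficients, with $\mathbb P_{n,0}(N>\omega'n)\to0$ for every $\omega'>\omega$. Then
$$\sup_{\mathcal H\subset\mathbb R^4\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\ n\Big(\frac{\mathbb E_{n,h}\|x_m^\delta-x\|^2}{R_{n,h}}-1\Big)\ge\kappa_\omega .$$
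For finite $\omega$, the rule of Theorem 4.4 attains equality.

*Proof.* We use the Hájek–Le Cam minimax theorem [vdVW96, Theorem 3.11.5] in the following form. Suppose that under $\mathbb P_{n,0}$, for each $h$,
$$\log\frac{\mathrm d\mathbb P_{n,h}}{\mathrm d\mathbb P_{n,0}}=h^\top\Gamma_n-\tfrac12h^\top\mathcal Ih+o_{\mathbb P}(1),\qquad\Gamma_n\Rightarrow\mathcal N(0,\mathcal I), \tag{17}$$
with $\mathcal I$ invertible. Let $\ell(y)=\min(y^2,D^2)$ with $D>0$. Then for any statistics $\chi_n$ and any vector $c$,
$$\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}\mathbb E_{n,h}\,\ell(\chi_n-c^\top h)\ge\mathbb E\,\ell\big(\mathcal N(0,c^\top\mathcal I^{-1}c)\big).$$

First let $\omega<\omega'<\infty$, and keep only the coordinates $k\le\omega'n$. Changing the logarithm of a normal variance by a small $t$ contributes
$$t(\zeta^2-1)/2-t^2\zeta^2/4+O(|t|^3\zeta^2)$$
to the log-likelihood ratio, where $\zeta$ is standard normal. Here $t=h^\top g_k(\vartheta^0)/\sqrt n+O(|\varphi_k|^2/n)$ for $Y_k$, and $t=h^\top\bar g_k/\sqrt n$ for $Z_k$. The largest $|t|$ tends to zero. Lyapunov's theorem and Chebyshev's inequality give (17) with $\mathcal I=H_{\omega'}/2$.

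The event $\{N>\omega'n\}$ depends only on the retained coordinates. By contiguity, its probability tends to zero under every $\mathbb P_{n,h}$. For the bounded loss $\ell$ we may therefore treat $m$ as a function of these coordinates.

Under $\mathbb P_{n,h}$, the signal-to-noise ratio crosses one at $n_h=n+\sqrt n\,h_3/\beta+O(1)$. The noise variance at $n_h$ tends to one, and the exponents tend to $(\gamma,p)$. The function $\Delta$ is monotone on each side of its minimizer. Lemma 4.3, applied in this model, thus gives
$$\mathbb E_{n,h}\Delta(m)\ge\frac\beta2\,\mathbb E_{n,h}\,\ell\Big(\frac{m-n}{\sqrt n}-\frac{h_3}\beta\Big)-o(1). \tag{18}$$
Apply the minimax theorem and let $D\to\infty$. This bounds the local minimax excess risk below by $(H_{\omega'}^{-1})_{33}/\beta$. Divide by $R_{n,h}/n$, whose limit is given by (9), and let $\omega'\downarrow\omega$.

For $\omega=\infty$, keep all coordinates and take $h_1=h_2=0$, so that the noise is known. Put $s_k=(h_3+h_4\log(k/n))/\sqrt n$ and $w_k=w(k/n)$. The logarithm of the variance of $Y_k$ changes by
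$$t_k=w_ks_k+O\big(w_ks_k^2\exp|s_k|\big).$$
Since $w_k\le\min(1,(n/k)^\beta)$, we have $\sup_k|t_k|\to0$ and $\sum_k(t_k-w_ks_k)^2\to0$. The same expansion gives (17) for $(h_3,h_4)$, with $\mathcal I=\frac12\int_0^\infty w^2\varphi\varphi^\top du$. Now (18) yields $\kappa_\infty$.

Equality for the rule of Theorem 4.4 follows from the local uniformity in that theorem. $\Box$

## 6. Conclusion

The three questions of the introduction have the following answers.

- A sequential rule based on two measurements has leading constant one, without knowledge of the noise level or colour.
- The power laws can be replaced by a monotone signal-to-noise ratio and subexponential noise growth. Apart from premature stopping, the excess risk is then of order at most $\sigma$, and this order is optimal.
- Under power laws, the same rule has relative excess risk $(\kappa_\omega+o(1))/n$. The constant $\kappa_\omega$ is the exact local minimax price for reading about $\omega n$ coefficients. Even reading all coefficients cannot reduce it below $\kappa_\infty>0$.

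These results concern the modified rule, spectral cut-off and Gaussian averages. We make no claim for the unmodified rule or for each fixed solution. The absolute constants in Section 3 have not been optimized, and the method has not been tested numerically.
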